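\documentclass[aps,showpacs]{revtex4}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rhoc}{\rho_{\mathrm c}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{The instability transition and the boson peak of Euclidean random
matrices at high density}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study scalar harmonic vibrations of particles placed independently in
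three dimensions and joined by smooth, rapidly decaying springs. The
density $\rho$ tends to infinity while the springs approach the stability
boundary of the elastic continuum. We prove that the mechanical instability
then becomes a sharp transition, and we compute the critical density
$\rhoc$ and the limiting density of states. If the soft modes lie at a
roton minimum, the order parameter has exponent $\beta=1/2$. Above $\rhoc$,
Debye's law is followed by a boson peak, whose frequency lies in the linear
part of the dispersion relation and vanishes as $(\rho-\rhoc)^{1/4}$. At
fixed momentum away from the roton, the dynamic structure factor has a
secondary peak of the same shape. If instead the sound velocity vanishes,
as it does at the end of the nearly-Gaussian family of Grigera,
Mart\'{\i}n-Mayor, Parisi and Verrocchio, then $\beta=-1/2$ and there is no
boson peak on the critical scale. All the exponents refer to the limit
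laws.
\end{abstract}

\maketitle

\section{Introduction}

At frequencies near $1\,$THz a glass has more vibrational modes than
Debye's law allows, so that $g(\omega)/\omega^2$ has a maximum, the boson
peak. Grigera, Mart\'{\i}n-Mayor, Parisi and Verrocchio~\cite{GMPV}
proposed an explanation within the theory of Euclidean random matrices
(ERM)~\cite{MPZ}. From a partial resummation of the $1/\rho$ expansion, the
cactus approximation, and from simulations, they drew the following
picture:

\begin{enumerate}
\item There is an {\bf instability transition} at a density $\rhoc$, below
which imaginary frequencies appear. Its order parameter, the density of
eigenvalues at zero, behaves as $(\rhoc-\rho)^\beta$ with $\beta=1/2$.
Whether the model itself has this exponent was left open.

\item The {\bf boson peak} is a precursor of this transition. It moves to
zero frequency as $\rho\downarrow\rhoc$, and it lies where the dispersion
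relation is still linear.

\item The {\bf secondary peak} of the dynamic structure factor is the boson
peak seen at finite momentum.
\end{enumerate}

This picture has been supported by further numerical work~\cite{CGMPV}, and
related ones arise in effective-medium and infinite-dimensional
theories~\cite{DLDLW,FPUZ}. Two objections stand in the way of deriving it
from the model. The cactus approximation omits diagrams which change the
low-frequency behavior~\cite{GS,GMPUV,VF}. Moreover, rare regions carry
unstable modes at every density, so the transition can be sharp only when
these are negligible~\cite{Parisi}. The rigorous results that we know of
concern the existence and the moments of limiting
spectra~\cite{Bordenave}, or the lowest modes of networks with positive
springs~\cite{AV}. They do not reach the transition.

Here we solve the transition of the three-dimensional scalar model with
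independent positions, in a limit in which it becomes sharp. The spring
function is brought close to one whose elastic continuum is marginally
stable, so that $\rhoc\to\infty$, and $\rho/\rhoc$ is kept fixed. The
answer depends on the momentum at which the continuum becomes soft.

If it softens at a nonzero momentum, that is, at a roton minimum, all three
statements above hold in the limit (Theorems~\ref{TH1}--\ref{TH3}). The
density of states is an explicit algebraic function. In particular
$\beta=1/2$. The peak frequency, however, vanishes as $(\rho-\rhoc)^{1/4}$,
whereas a linear law was predicted in~\cite{GMPV}. If the continuum softens
at zero momentum, then $\beta=-1/2$ and no peak appears on the critical
scale (Theorem~\ref{TH4}). This second case contains the nearly-Gaussian
springs of~\cite{GMPV} as their parameter $\alpha$ tends to its upper bound
$1/5$.

The mechanism behind the first case has a history in another setting.
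Galstyan and Raikh~\cite{GR} argued that crossing diagrams are negligible
for weakly disordered electrons whose energy is minimal on a circle; see
also~\cite{MR}. The resulting cubic equation also governs a wire with
infinitely many channels~\cite{FLD}. We make the absence of crossings
rigorous by means of the matrix concentration inequalities of Bandeira,
Boedihardjo and van Handel~\cite{BBH} and of Brailovskaya and van
Handel~\cite{BH}. To apply them, we reduce the ERM to a sum of independent
matrices, with errors that vanish on uniform displacements. They apply
because the scattering vertex on the roton sphere nearly vanishes in the
forward direction.

Sec.~\ref{MODEL} defines the model and carries out this reduction.
Secs.~\ref{TRANSITION}, \ref{BOSON} and~\ref{SECONDARY} prove the three
statements for a soft roton. Sec.~\ref{ACOUSTIC} treats the vanishing sound
velocity and the nearly-Gaussian springs. Sec.~\ref{CONCLUSIONS} collects
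the conclusions and their limitations.

\section{Dense systems and ERM theory}\label{MODEL}

Let $x_1,\dots,x_N$ be independent uniform points on the torus
$(\mathbb R/L\mathbb Z)^3$, and let $\rho=N/L^3$. The spring function $f$
is a real radial Schwartz function, periodized on the torus and normalized
by $\hat f(0)=\int f=1$. We divide the Hessian by $\rho$:
\begin{equation}
H_{ij}=\frac1\rho\Big[\delta_{ij}\sum_{l}f(x_i-x_l)-f(x_i-x_j)\Big],
\qquad \eps(p)=1-\hat f(p).
\end{equation}
An eigenvalue $E$ corresponds to the frequency $\omega=\sqrt{\rho E}$, and
$\eps$ is the dispersion relation of the continuum. Let $\cN(E)$ be the
number of eigenvalues not exceeding $E$, divided by $L^3$.

Momenta belong to $(2\pi/L)\mathbb Z^3$, and $e_p(x)=e^{ip\cdot x}$. The
inner product of functions is the average over the torus, and that of
$\mathbb C^N$ is the average over the particles. We write
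$J\phi=(\phi(x_j))_j$. The self-energy is defined by
\begin{equation}
G(k,z)=\E\la Je_k,(z-H)^{-1}Je_k\ra=\frac1{z-\eps(k)-\Sigma(k,z)} .
\end{equation}
The cactus approximation, which we do not assume, is the equation
\begin{equation}
\Sigma(k,z)=\frac1\rho\int\!\frac{d^3q}{(2\pi)^3}\,
\frac{[\eps(q)-\eps(q-k)]^2}{z-\eps(q)-\Sigma(q,z)} .
\label{CACTUS}
\end{equation}

The continuum is stable when $\eps\ge0$. We fix a marginally stable $f_0$,
with dispersion relation $\eps_0$, of one of two kinds.
\begin{itemize}
\item[(R)] {\em Soft roton.} We have $\eps_0(p)>0$ except at $|p|=0$ and
$|p|=p_*>0$. Near these values $\eps_0\sim c^2p^2$ and
$\eps_0\sim b(|p|-p_*)^2$ respectively, with $b,c>0$.
\item[(A)] {\em Vanishing sound velocity.} We have $\eps_0(p)>0$ for
$p\ne0$, and $\eps_0\sim bp^4$ as $p\to0$, with $b>0$.
\end{itemize}
In each case we shall define a density $\rhoc(f)$ which diverges as
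$f\to f_0$. Limits are taken along any sequence such that
\begin{equation}
f\to f_0\ \text{in the Schwartz topology},\qquad
\rho/\rhoc(f)\to\tau\in(0,\infty),\qquad
\rho^2\le L\le\exp(\rho^{1/100}).
\label{LIMIT}
\end{equation}
The order parameter will mean the density at zero of the limiting rescaled
eigenvalue distribution.

Put $t=\rho^{1/60}$ and $\delta=(t/\rho)^{1/2}$. A statement holds
{\em typically} if it fails with probability at most $CL^3e^{-t}$. Since
$\log L=o(t)$, such failures can be ignored in the expectation of a
quantity bounded by a power of $L$. Constants $C$ do not change along the
sequence, and $\rho$ is assumed large.

\subsection{Expansion in the density fluctuations}

Let $\mu=\rho^{-1}\sum_j\delta_{x_j}$ and $\xi=\mu-dx$. The Fourier
coefficients of $\xi$ are $\hat\xi(0)=0$ and
$\hat\xi(k)=N^{-1}\sum_je^{-ik\cdot x_j}$ for $k\ne0$. The latter are
centered and orthogonal, with $\E|\hat\xi(k)|^2=1/N$.

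Fix a large constant $\Lambda$. Let $\Gamma$ be the set of momenta with
$|p|\le\Lambda$, let $\cV$ be the span of the corresponding plane waves,
and let $\cW=(J\cV)^\perp\subset\mathbb C^N$. Constants $C$ may depend on
$\Lambda$, but constants $C_0$ do not. Substituting $\mu=dx+\xi$ in
\[
\la J\phi,HJ\psi\ra=\frac1{2L^3}\iint f(x-y)\,
\overline{[\phi(x)-\phi(y)]}\,[\psi(x)-\psi(y)]\,\mu(dx)\mu(dy)
\]
gives $J^*HJ=\eps+X+Y$ on $\cV$. Here $Y$ is quadratic in $\xi$, and
\begin{equation}
X_{pq}=V(p,q)\,\hat\xi(p-q),\qquad
V(p,q)=\eps(p)+\eps(q)-\eps(p-q)
=\int_0^1\!\!\int_0^1 p\cdot\nabla^2\eps(sp-s'q)\,q\;ds\,ds' .
\label{VERTEX}
\end{equation}
In particular $|V(p,q)|\le C|p||q|$. We also have
$HJ\psi=J(\eps\psi+r_\psi)$, where
\begin{equation}
r_\psi(x)=\int f(x-y)[\psi(x)-\psi(y)]\,\xi(dy),\qquad
\la e_l,r_{e_q}\ra=[\eps(l)-\eps(l-q)]\,\hat\xi(l-q).
\label{RESIDUAL}
\end{equation}
By symmetry of the double integral,
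\begin{equation}
\la\phi,Y\psi\ra=L^{-3}\int\bar\phi\,r_\psi\,d\xi
=\la J\phi,Jr_\psi\ra-\la\phi,r_\psi\ra .
\label{YR}
\end{equation}

\begin{lemma}\label{SAMPLING}
If $\Lambda$ is large enough, then typically, for all $\phi,\psi\in\cV$,
\begin{align*}
|\la J\phi,J\psi\ra-\la\phi,\psi\ra|&\le C\delta\|\phi\|\|\psi\|,&
\|Jr_\psi\|&\le C\delta\|\nabla\psi\|,\\
|\la\phi,X\psi\ra|&\le C\delta\|\nabla\phi\|\|\nabla\psi\|,&
|\la\phi,Y\psi\ra|&\le C\delta^2\|\nabla\phi\|\|\nabla\psi\|.
\end{align*}
Moreover $\|Jh\|\le C_0\|(1-\nabla^2)h\|$ for every smooth $h$, and the
compression $H_\cW$ of $H$ to $\cW$ satisfies $H_\cW\ge1/2$.
\end{lemma}

{\em Proof.} Cut the torus into equal cubic cells of side between $1/2$
and $1$. We claim that typically
\begin{equation}
\Big|\int\theta\,d\xi\Big|\le C_0\delta\|\theta\|_{C^3}
\label{LOCAL}
\end{equation}
for every cell center $z$ and every $\theta$ supported within distance $2$
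of $z$. Let $\theta_z$ be a translate of a fixed smooth bump, equal to $1$
on that ball and supported within distance $3$ of $z$. For
$n\in\mathbb Z^3$, the integral $\int\theta_ze^{in\cdot(x-z)}d\xi$ is a sum
of independent centered terms bounded by $2/\rho$, with total variance at
most $C_0/\rho$. By Bernstein's inequality its modulus exceeds
$C_0\delta(1+|n|)$ with probability at most $4e^{-t(1+|n|)}$. We sum these
probabilities over $n$ and $z$. The Fourier coefficients of $\theta$ on the
cube of side $2\pi$ about $z$ satisfy
$\sum_n(1+|n|)|\hat\theta_n|\le C_0\|\theta\|_{C^3}$, and (\ref{LOCAL})
follows.

By (\ref{LOCAL}), every cell has $\mu$-measure at most $C_0$. Thus
$\|Jh\|^2\le C_0L^{-3}\sum_{\rm cells}\sup|h|^2$, and Sobolev's inequality
gives the bound on $\|Jh\|$. Applying (\ref{LOCAL}) in each variable bounds
$|\iint\Theta\,d\xi\,d\xi|$ by $C_0\delta^2\|\Theta\|_{C^6}$ when $\Theta$
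is supported in a product of two of the balls. For $d\xi\,dy$ the same
holds with $\delta$ in place of $\delta^2$.

Let $D_z(\phi)$ be the largest modulus of the derivatives of $\phi$ of
orders $1$ to $6$ within distance $3$ of $z$. Sobolev's inequality and the
cutoff $\Lambda$ give $L^{-3}\sum_zD_z(\phi)^2\le C\|\nabla\phi\|^2$.
Unfold the periodization of $f$, and insert smooth partitions of unity in
$x$ and $y$. For $x$ near $z$ and $y$ near another center $z+n$, the
function $\phi(x)-\phi(y)$ has $C^6$ norm at most
$C\sum_{|n'|\le|n|+3}D_{z+n'}(\phi)$, while $f(x-y)$ has $C^6$ norm at most
$C(1+|n|)^{-20}$. Summing over $z$ by the Cauchy--Schwarz inequality, and
then over $n$, gives the bounds on $X$ and $Y$. The same estimates give
$|r_\psi|\le C\delta\sum_n(1+|n|)^{-10}D_{z+n}(\psi)$ on the cell of $z$,
hence the bound on $Jr_\psi$. The first inequality of the lemma follows in
the same way from (\ref{LOCAL}) applied to the pieces of $\bar\phi\psi$.

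Finally, $H$ is the diagonal matrix $(f*\mu)(x_i)=1+O(\delta)$ minus the
matrix $f(x_i-x_j)/\rho$. Use a smooth momentum cutoff to write
$f=f_<+f_>$, where $\hat f_<$ is supported in $|p|\le\Lambda$ and $f_>\to0$
in the Schwartz topology as $\Lambda\to\infty$, uniformly along the
sequence. The matrix of $f_<$ has range in $J\cV$, so its compression to
$\cW$ vanishes. The matrix of $f_>$ has norm at most
$\max_i(|f_>|*\mu)(x_i)$, which is below $1/4$ for large $\Lambda$. \done

Thus $U(\phi,\chi)=J\phi+\chi$ is typically a bijection from
$\cV\oplus\cW$ to $\mathbb C^N$, with
\begin{equation}
\|U^*U-1\|\le C\delta,\qquad
U^*HU=\begin{pmatrix}\eps+X+Y&\cR^*\\ \cR&H_\cW\end{pmatrix},\qquad
\|\cR\psi\|\le C\delta\|\nabla\psi\| .
\label{BLOCKS}
\end{equation}
Here $\cR\psi$ is the projection of $Jr_\psi$ on $\cW$. By Sylvester's law
of inertia, $L^3\cN(E)$ is the number of nonpositive eigenvalues of
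$U^*(H-E)U$.

\subsection{Infinite volume}

To define the infinite system at fixed $f$ and $\rho$, let the points form
a Poisson process of intensity $\rho$, and put $n_L=\E\cN$.

\begin{lemma}\label{VOLUME}
The distribution functions $n_L$ converge weakly to a limit $n$. If
$\rho,L\ge1$ and $h=L^{-1/3}$, then
\begin{equation}
n_L(E-2h)-C\rho h\le n(E)\le n_L(E+2h)+C\rho h ,
\label{LEVY}
\end{equation}
uniformly for $f$ in a bounded set of Schwartz functions. If $f$ takes a
negative value, $n$ gives positive weight to $(-\infty,0)$ at every density.
\end{lemma}

{\em Proof.} In a torus of side $L'\ge L^2$ place
$\lfloor L'/L\rfloor^3$ disjoint cubes of side $L$. They miss a fraction at
most $3/L$ of the volume. Let $H'$ be the direct sum of the matrices
obtained by making each cube periodic, with zero rows for the remaining
points. Let $K(x,y)$ be the difference of the two spring kernels. Both
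$\int|K|dy$ and $\int K^2dy$ are at most $C(1+r)^{-2}$, where $r$ is the
distance from $x$ to the boundary of its cube, and $r=0$ outside the cubes.
The Poisson moment formulas give
$\E\|H-H'\|_\HS^2\le C(1+\rho)L'^3/L$. By the Hoffman--Wielandt inequality,
the mean number of ordered eigenvalues which move by more than $h$ is at
most $C(1+\rho)hL'^3$. Hence $n_L$ is a Cauchy family in the L\'evy metric,
and (\ref{LEVY}) follows.

By convexity, the sum of the negative parts of the eigenvalues is at least
that of the diagonal entries. Since $L^{-3}\E\trace H^2$ is bounded in $L$,
we obtain $\int E_-\,dn\ge\E\big(\sum_jf(x_j)\big)_-$, where the sum runs
over a Poisson process in $\mathbb R^3$. This is positive, because
arbitrarily many points can fall in a region where $f<0$. \done

Under (R) or (A) the function $f_0$ takes negative values, since
$\int f_0(x)(1-\cos p\cdot x)dx=0$ for $|p|=p_*$ in the first case and
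$\int x^2f_0=0$ in the second. The transition can therefore be sharp only
in a limit.

Results proved under (\ref{LIMIT}) pass to $n$ as follows. Take
$L=\exp(\rho^{1/100}/2)$, so that $\rho h$ in (\ref{LEVY}) is much smaller
than $\exp(-2\rho^{1/200})$. By Chebyshev's inequality, particle numbers
with $|N/\rho L^3-1|>1/L$ contribute $O(1/L)$ to $n_L$. Conditioning on any
other $N$ gives our original model, with the density and the matrix both
multiplied by $1+O(1/L)$. Since (\ref{LIMIT}) allows arbitrary sequences,
the results are uniform in these $N$.

\section{The instability transition}\label{TRANSITION}

In this section and the next two we assume (R). For $f$ near $f_0$, the
function $\eps$ has a unique radial minimum near $p_*$. We write its
position as $p_f$, its value as $\Delta$ and its second derivative as
$2b_f$, and we assume $\Delta>0$. An example is
\begin{equation}
\hat f(p)=e^{-x}(1+ax+x^2),\qquad x=p^2/2,\qquad a\uparrow e-2,
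\end{equation}
for which $f$ is a Gaussian times a quartic polynomial. Indeed, for $a=e-2$
the polynomial $1+ax+x^2$ interpolates $e^x$ at the nodes $0,1,1$, so
$\eps_0$ is $x(x-1)^2$ times a positive function.

Let $F(p)$ be the average of $\eps_0(k-q)^2$ over the sphere $|q|=p_*$,
where $|k|=p$. Define
\begin{equation}
n_0=\frac{p_*^2}{2\pi^2\sqrt b},\qquad
\rhoc=\frac{3\sqrt3\,\pi}{2}\,\frac{n_0F(p_*)}{\Delta^{3/2}},\qquad
\kappa=\frac2{3\sqrt3\,\tau},\qquad \zeta_0=1-\tau^{-2/3}.
\label{RHOC}
\end{equation}
Let $\varrho(\zeta)$ vanish for $\zeta\le\zeta_0$, and let it be given for
$\zeta>\zeta_0$ by
\begin{equation}
\zeta=1+\frac{s^{-1}-4s^2}{3\tau^{2/3}},\qquad
\varrho=\sqrt{3\tau^{2/3}(s-s^4)},\qquad 0<s<1 .
\label{LAW}
\end{equation}

\begin{theorem}\label{TH1}
Assume (R) and $\Delta>0$. In the limit (\ref{LIMIT}), for every real
$\zeta$,
\[
\Delta^{-1/2}\cN(\Delta\zeta)\longrightarrow
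n_0\int_{-\infty}^{\zeta}\varrho
\]
in mean. The same holds for the infinite-volume function $n$. The limiting
weight of unstable modes is positive if and only if $\tau<1$, and
\[
\varrho(0)\sim\sqrt{2(1-\tau)}\qquad\text{as }\tau\uparrow1 .
\]
\end{theorem}

\subsection{The limit law}

For $\im\zeta>0$ consider the cubic equation
\begin{equation}
y^2+\kappa/y=1-\zeta .
\label{CUBIC}
\end{equation}
It has no root on the real axis or on the negative imaginary axis. For
large imaginary $\zeta$, exactly one root satisfies $\re y>0>\im y$. The
same is therefore true for all $\zeta$, and we call this root $y(\zeta)$.
It extends continuously to real $\zeta$.

The minimum of $y^2+\kappa/y$ over $y>0$ is
$3(\kappa/2)^{2/3}=1-\zeta_0$. Hence all roots are real when
$\zeta\le\zeta_0$. When $\zeta>\zeta_0$ they have the form $x\pm ih$ and
$-2x$ with $x,h>0$, where $2x(x^2+h^2)=\kappa$ and $h^2-3x^2=\zeta-1$.
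Setting $x=(\kappa/2)^{1/3}s$ shows that $\im(1/y)=\varrho$ on the real
axis. For $s$ near $1$ we have $s^{-1}-4s^2+3\sim9(1-s)$ and
$s-s^4\sim3(1-s)$. At $\zeta=0$ this gives $1-s\sim2(1-\tau)/9$, and so
$\varrho(0)^2\sim2(1-\tau)$.

\subsection{The roton shell}

We first state the results that we quote. Let $B=A+Z$ be a $d\times d$
Hermitian matrix, where $A$ is deterministic and $Z=\sum_jZ_j$ is a sum of
independent centered Hermitian matrices with $\|Z_j\|\le R$. Put
\[
\Phi(D)=\E\,ZDZ,\qquad \sigma^2=\|\Phi(1)\|,\qquad
v^2=\sup_{\|K\|_\HS\le1}\E|\trace ZK|^2 .
\]
Let $B_{\rm free}$ be the matrix with semicircular entries that has the
same mean and covariance as $B$. The entrywise expectation $m$ of
$(B_{\rm free}-\zeta)^{-1}$, with $\eta=\im\zeta>0$, satisfies $\im m>0$
and $m^{-1}=A-\zeta-\Phi(m)$~\cite{HT}. With a universal constant $C$,
\begin{align}
\|\E(B-\zeta)^{-1}-m\|&\le v^2\sigma^2\eta^{-5}
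 +C(R\sigma^2+R^3\log d)\,\eta^{-4},\label{F1}\\
\lambda_{\min}(B)&\ge\lambda_{\min}(B_{\rm free})
 -C\big[(v\sigma)^{1/2}(\log d)^{3/4}+vt^{1/2}
 +(R\sigma^2t^2)^{1/3}+Rt\big],\label{F2}\\
\lambda_{\min}(B_{\rm free})&\ge
 \lambda_{\min}\big(A-D^{-1}-\Phi(D)\big)\quad\text{for every }D>0.
 \label{F3}
\end{align}
Inequality (\ref{F1}) combines Theorem~2.8 of~\cite{BBH} with the resolvent
universality theorem (Theorem~2.9) of~\cite{BH}. Inequality (\ref{F2})
holds with probability at least $1-2de^{-t}$, by the sharp matrix
concentration theorem (Theorem~2.14) of~\cite{BH}. Inequality (\ref{F3})
follows from Lehner's formula (\cite{Lehner}; Lemma~2.4 of~\cite{BBH})
applied to a large constant minus $B_{\rm free}$.

Now set $w=\sqrt\Delta\asymp\rho^{-1/3}$ and $T=\rho^{1/30}$, take
$\Lambda>2p_*$, and define
\[
u_p=\sqrt{b_f}\,(|p|-p_f)/w,\qquad S=\{p:|u_p|\le T\}.
\]
Let $P$ be the projection on the momenta in the shell $S$. On its range put
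$A=\eps/\Delta$, $Z=PXP/\Delta$ and $B=A+Z$. Uniformly on $S$ we have
$A_{pp}=1+u_p^2+O(wT^3)$, and $wT^3\to0$.

\begin{lemma}\label{SHELL}
Let $\im\zeta>0$ and $y=y(\zeta)$.
\begin{itemize}
\item[(i)] Typically $B\ge\zeta_0-o(1)$ and $B\ge A/2-C_1$, with a constant
$C_1>0$.
\item[(ii)] In mean square, $(B-\zeta)^{-1}_{pp}-(u_p^2+y^2)^{-1}\to0$
uniformly in $p\in S$, and
$(L^3w)^{-1}\trace(B-\zeta)^{-1}\to\pi n_0/y$.
\item[(iii)] Let $|k|\to k_0\in(0,\infty)$ with $k_0\ne p_*$, and put
$a_q=[\eps(q)-\eps(q-k)]\hat\xi(q-k)$ for $q\in S$. Then
$\Delta^{-2}\la a,(B-\zeta)^{-1}a\ra\to\kappa F(k_0)/(F(p_*)y)$ in
probability.
\end{itemize}
\end{lemma}

{\em Proof.} {\em Parameters.} The matrix $Z$ is a sum of $N$ independent,
identically distributed, centered matrices, one for each particle. Since
$|S|\le CL^3wT$ and $V$ is bounded,
\[
R\le C|S|/(N\Delta)\le Cw^2T,\qquad \sigma^2\le C|S|/(N\Delta^2)\le CT .
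\]
Write $Z=\sum_{l\ne0}\hat\xi(l)K_l$. The matrices $K_l$ have disjoint sets
of nonzero entries, so $v^2\le N^{-1}\max_l\|K_l\|_\HS^2$. In the
coordinates $r=|p|$ and $r'=|p-l|$, the volume element is
$2\pi rr'\,dr\,dr'/|l|$. Since $1/L\ll w$, the number of $p\in S$ with
$p-l\in S$ is thus at most $CL^3\min(wT,w^2T^2/|l|)$. It vanishes for
$|l|>3p_*$. For these $p$, Eq.~(\ref{VERTEX}) gives
\begin{equation}
|V(p,p-l)|\le C(l^2+w^2T^2).
\label{FORWARD}
\end{equation}
This compensates for the large number of pairs with small momentum
transfer, and yields
\[
v^2\le Cw^2T^2/(\rho\Delta^2)\le CwT^2 .
\]
As $\log d\le t$, the bracket in (\ref{F2}) is
$O(w^{1/4}T^{3/4}t^{3/4})=o(1)$. The right side of (\ref{F1}) is $O(wT^3)$.

The map $\Phi$ preserves diagonal matrices, and acts on them through the
kernel $s_{pq}=\E|Z_{pq}|^2$. This equals $V(p,q)^2/(N\Delta^2)$ for
$p\ne q$. On $S$ we have $V(p,q)=-\eps_0(p-q)+o(1)$. Suppose that
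$|h(u)|+|h'(u)|\le C/(1+u^2)$. Riemann sums, together with
$n_0F(p_*)/(\rho\Delta^{3/2})\to\kappa/\pi$, give
\begin{equation}
\frac1{L^3w}\sum_{q\in S}h(u_q)\to n_0\int h\,du,\qquad
\sum_{q\in S}s_{pq}h(u_q)\to\frac\kappa\pi\int h\,du
\quad\text{uniformly in }p\in S.
\label{RIEMANN}
\end{equation}

{\em Part (i).} Apply (\ref{F2}) and (\ref{F3}) to $\theta A+Z$, with the
diagonal matrix $D_p=(\theta u_p^2+x^2)^{-1}$ and constants $\theta,x>0$.
By (\ref{RIEMANN}), typically
\[
\theta A+Z\ge\theta-x^2-\kappa/(x\sqrt\theta)-o(1).
\]
The choices $(\theta,x)=(1,(\kappa/2)^{1/3})$ and $(1/2,1)$ give the two
bounds.

{\em Part (ii).} Translating all the particles by $x$ preserves their law
and conjugates $B$ by the diagonal matrix $e^{-ip\cdot x}$. Hence $m$
commutes with all these matrices, and is diagonal. Its entries satisfy
$1/m_p=A_{pp}-\zeta-(sm)_p$. Put $m'_p=(u_p^2+y^2)^{-1}$, so that
$\im m'_p>0$. By (\ref{CUBIC}) and (\ref{RIEMANN}),
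\[
1/m'_p=A_{pp}-\zeta'_p-(sm')_p,\qquad \max_p|\zeta'_p-\zeta|\to0 .
\]
We compare $m$ and $m'$ by the usual hyperbolic-metric argument
(see~\cite{AEK}). Let $p$ attain the maximum $M$ of
$|m_p-m'_p|/(\im m_p\im m'_p)^{1/2}$. Write $\eta'=\im\zeta'_p$,
$g=(s\im m)_p$ and $g'=(s\im m')_p$. We have $\im m_p=|m_p|^2(\eta+g)$,
the analogous identity for $m'$, and
$m_p-m'_p=m_pm'_p[\zeta-\zeta'_p+(s(m-m'))_p]$. Two applications of the
Cauchy--Schwarz inequality give
\[
M\big(\sqrt{\eta\eta'}+\sqrt{gg'}\big)\le M\sqrt{(\eta+g)(\eta'+g')}
\le|\zeta-\zeta'_p|+M\sqrt{gg'} .
\]
Thus $M\to0$, and $m_q=(1+o(1))m'_q$ uniformly in $q$.

It remains to bound the fluctuations. Let $Q=(B-\zeta)^{-1}$ and
$Q_j=(B-Z_j-\zeta)^{-1}$. Then
$Q-Q_j=-Q_jZ_jQ_j+Q_jZ_jQZ_jQ_j$, and $Q_j$ is independent of $Z_j$. The
Efron--Stein inequality gives
\[
\operatorname{Var}Q_{pp}\le\sum_j\E|(Q-Q_j)_{pp}|^2
\le2v^2\eta^{-4}+2R^2\sigma^2\eta^{-6}\le CwT^2 .
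\]
With (\ref{F1}), the root mean square of $Q_{pp}-m_p$ is
$O(w^{1/2}T)=o(1/T)$. Summing over $S$ and using (\ref{RIEMANN}) proves
(ii).

{\em Part (iii).} Eventually $k\notin S$. Add the index $k$ to $S$ and form
\[
\tilde B=\begin{pmatrix}0&a^*/\Delta\\ a/\Delta&B\end{pmatrix}.
\]
The bounds on $R$, $\sigma$ and $v$ remain valid, since each $K_l$ gains at
most two entries. The translation argument also remains valid. Extend $m'$
by $1/m'_k=-\zeta-\kappa F(k_0)/(F(p_*)y)$. The Riemann sum for the new row
contains $F(k_0)$ in place of $F(p_*)$, and the new index changes the other
rows by $O(1/N\Delta^2)$. The proof of (ii) therefore shows that
$(\tilde B-\zeta)^{-1}_{kk}\to m'_k$ in probability. By Schur's formula,
the reciprocal of this entry is
$-\zeta-\Delta^{-2}\la a,(B-\zeta)^{-1}a\ra$. \done

\subsection{The other modes}

On $\cV\oplus\cW$ define
\[
H_0=\Delta B\,\oplus\,\eps|_{\Gamma\setminus S}\,\oplus\,H_\cW,\qquad
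\cE=\eps\oplus1,\qquad \gamma=\rho^{-1/150}.
\]

\begin{lemma}\label{REDUCTION}
Typically $\pm(U^*HU-H_0)\le\gamma\,\cE$ and $\cE\le2(H_0+C_1\Delta P)$.
\end{lemma}

{\em Proof.} The second inequality follows from Lemma~\ref{SHELL}(i) and
$H_\cW\ge1/2$. For the first, note that
$\eps(p)\ge C^{-1}\min\{p^2,\Delta+(|p|-p_f)^2\}$ on $\Gamma$. For $p\ne0$
put $j_p=p^2/\eps(p)$. Then
\[
j_p\le\frac C\Delta,\qquad \frac1N\sum_{p}j_p\le C\Delta,\qquad
j_p\le\frac C{\Delta T^2}\ \ (p\notin S),\qquad
\frac1N\sum_{p\notin S}j_p\le\frac{C\Delta}T ,
\]
where the sums run over $\Gamma\setminus\{0\}$. The constant mode is
annihilated by $X$, $Y$ and $\cR$. On the other modes,
$\eps^{-1/2}(X-PXP)\eps^{-1/2}$ is a sum of $N$ independent centered
matrices. Each has Hilbert--Schmidt norm at most
$CN^{-1}\sum j_p\le C\Delta$. The mean square of the sum is diagonal. Its
entry at $p$ is at most $Cj_pN^{-1}\sum_qj_q$, where $q\notin S$ if
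$p\in S$, and this is at most $C/T$. By the matrix Bernstein
inequality~\cite{Tropp}, the norm of the sum is typically at most
$C(\sqrt{t/T}+\Delta t)=o(\gamma)$.

Since $\|\nabla\phi\|^2\le C\la\phi,\eps\phi\ra/\Delta$, the terms $Y$ and
$\cR$ in (\ref{BLOCKS}) are bounded as forms by
$C(\delta^2/\Delta+\delta/w)\cE$. Finally
$\delta/w\asymp\sqrt{tw}=o(\gamma)$. \done

{\em Proof of Theorem~\ref{TH1}.} By Lemma~\ref{REDUCTION} and
(\ref{BLOCKS}), the form $U^*(H-E)U$ typically lies between the two block
diagonal forms $H_0-E\pm\gamma(2H_0+2C_1\Delta P+|E|)$. Therefore,
uniformly for bounded $E/\Delta$, the count $L^3\cN(E)$ lies between the
two numbers
\begin{equation}
\#\{\text{eigenvalues of }B\text{ at most }E/\Delta\pm C\gamma\}
+\#\{p\in\Gamma\setminus S:\ \eps(p)\le E\pm C\gamma|E|\}.
\label{COUNT}
\end{equation}
The momenta in the second set satisfy $|p|\le Cw$, so there are
$O(L^3w^3)$ of them.

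By Lemma~\ref{SHELL}(ii) and Stieltjes inversion, the eigenvalue counting
measure of $B$, divided by $L^3w$, converges vaguely in probability to
$n_0\varrho\,d\zeta$. By Lemma~\ref{SHELL}(i) no weight escapes to
$-\infty$. This gives the limit in probability. Typically the first term of
(\ref{COUNT}) is at most $C\im\trace(B-i)^{-1}$, which is $O(L^3w)$ in root
mean square, and in all cases $\cN\le\rho$. Hence the limit holds in mean.
It passes to $n$ as explained after Lemma~\ref{VOLUME}. \done

\section{The Boson Peak}\label{BOSON}

Debye's law reads $n(E)=E^{3/2}/(6\pi^2c^3)$. At $E=\Delta\zeta$, the ratio
of the density given by Theorem~\ref{TH1} to Debye's density is
\begin{equation}
\frac{4\pi^2c^3n_0}{\Delta}\,\frac{\varrho(\zeta)}{\sqrt\zeta}.
\label{EXCESS}
\end{equation}
Thus $\varrho(\zeta)/\sqrt\zeta$ is the limiting shape of
$g(\omega)/\omega^2$, at $\omega=\sqrt{\rho\Delta\zeta}$. Sound waves are
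too few to be seen in Theorem~\ref{TH1}. We can nevertheless count them,
because the error in Lemma~\ref{REDUCTION} is a relative one.

\begin{theorem}\label{TH2}
Assume (R), $\Delta>0$ and (\ref{LIMIT}) with $\tau>1$. Fix
$0<\zeta_1<\zeta_0$.
\begin{itemize}
\item[(i)] Typically $H$ has no negative eigenvalue, and its zero
eigenvalue is simple. Its eigenvalues up to $\zeta_1\Delta$ agree, in
increasing order and up to a uniform factor $1+o(1)$, with the numbers
$c^2p^2$, $p\in(2\pi/L)\mathbb Z^3$.
\item[(ii)] In infinite volume, $0<n(0)\le\exp(-\rho^{1/200})$, and
\[
n(E)=(1+o(1))\frac{E^{3/2}}{6\pi^2c^3}\qquad\text{uniformly for }
\exp(-\rho^{1/200})\le E\le\zeta_1\Delta .
\]
\item[(iii)] The function $\varrho(\zeta)/\sqrt\zeta$ has a single peak, at
a point $\zeta_\BP$ which increases with $\tau$. As $\tau\downarrow1$,
\[
\zeta_0\sim\tfrac23(\tau-1),\qquad \zeta_\BP\sim\sqrt{\tfrac65(\tau-1)},
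\]
and the height of the peak eventually increases, with limit $\sqrt3$.
\end{itemize}
\end{theorem}

{\em Proof.} Choose $\zeta_2\in(\zeta_1,\zeta_0)$. For
$E\le\zeta_2\Delta$ the first term of (\ref{COUNT}) typically vanishes, by
Lemma~\ref{SHELL}(i). In the second term $\eps(p)=(1+o(1))c^2p^2$. That
term is $0$ for $E<0$ and $1$ for $E=0$. This proves (i).

For (ii) we use the transfer to infinite volume described after
Lemma~\ref{VOLUME}. Counting lattice points in (\ref{COUNT}) gives Debye's
law when $L^2E\to\infty$ and $E\le\zeta_2\Delta$. In the stated range, $h$
is negligible compared with $E$, and $\rho h$ compared with $E^{3/2}$.
Moreover $n(0)\le n_L(2h)+C\rho h\le C\rho h$. Positivity is part of
Lemma~\ref{VOLUME}.

For (iii), Eq.~(\ref{LAW}) shows that $\varrho^2/\zeta$ is a constant
multiple of $(s^2-s^5)/(3\tau^{2/3}s+1-4s^3)$. This is positive on $(0,1)$
and vanishes at both ends. With $x=s^3$, its critical points satisfy
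\[
3\tau^{2/3}=\frac{2-x+8x^2}{x^{1/3}(4x-1)},\qquad \tfrac14<x<1 .
\]
The logarithmic derivative of the right side is
\begin{equation}
-\frac{2(16x-1)(2x+1)(1-x)}{3x(4x-1)(2-x+8x^2)}<0 .
\label{LOGDER}
\end{equation}
The right side thus decreases from $\infty$ to $3$, and there is exactly
one critical point. At that point
\[
\zeta_\BP=1-\frac{(4x-1)^2}{2-x+8x^2},\qquad
\frac{\varrho(\zeta_\BP)^2}{\zeta_\BP}=\frac{(2-x+8x^2)^2}{(4x-1)(8x+1)} .
\]
The first expression decreases with $x$, and is asymptotic to $1-x$ as
$x\uparrow1$. The second equals $3$ at $x=1$ and has positive derivative
there. Integrating (\ref{LOGDER}) near $x=1$ gives
$\frac23(\tau-1)\sim\frac59(1-x)^2$, which completes the proof. \done

The excess modes therefore start at a frequency proportional to
$(\rho-\rhoc)^{1/2}$, and peak at
$\omega_\BP\propto(\rho-\rhoc)^{1/4}$. The peak frequency is of order
$\sqrt\Delta$ times the microscopic frequency $\sqrt\rho$. By
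(\ref{EXCESS}), the peak exceeds the Debye level by a factor of order
$1/\Delta$. At $\tau=1$ we have $\varrho\sim\sqrt{3\zeta}$, that is,
$g(\omega)\propto\omega^2$ with this enhanced coefficient. These exponents
are those of the effective-medium theory of prestressed
networks~\cite{DLDLW}. The laws $\omega_\BP\propto\rho-\rhoc$ and
$g(\omega)\propto\omega^{3/2}$ of~\cite{GMPV} do not appear in the limit.
Our theorems do not exclude them in a window which shrinks with $\Delta$.

\section{Brillouin peak and secondary peak}\label{SECONDARY}

Let $\nu_k$ be the mean spectral measure of $H$ in the vector $Je_k$. At
the one-excitation level, the dynamic structure factor divided by $k^2$ and
by the temperature is obtained from $\nu_k$ in the same way as
$g(\omega)/\omega^2$ is obtained from the eigenvalue distribution per
particle, $dn/\rho$~\cite{GMPV}.

\begin{theorem}\label{TH3}
Assume (R), $\Delta>0$ and (\ref{LIMIT}).
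\begin{itemize}
\item[(i)] If $k\to0$ and $\rho k^2\to\infty$, then $E/(c^2k^2)\to1$ in
$\nu_k$-probability. This includes the momenta $k^2\asymp\Delta$ of sound
waves at the frequency of the boson peak.
\item[(ii)] Let $|k|\to k_0\in(0,\infty)$. If $k_0=p_*$, assume also that
$|k|-p_f=O(\sqrt\Delta)$. Then for $\im\zeta>0$,
\begin{equation}
\frac{\Sigma(k,\Delta\zeta)}\Delta\longrightarrow
-\frac{F(k_0)}{F(p_*)}\,\frac\kappa{y(\zeta)} .
\label{SIGMA}
\end{equation}
\item[(iii)] If $|k|\to k_0\in(0,\infty)$ with $k_0\ne p_*$, then for every
continuous $h$ of compact support,
\[
\frac\rho{\sqrt\Delta}\int h(E/\Delta)\,\nu_k(dE)\longrightarrow
\frac{F(k_0)}{\eps_0(k_0)^2}\;n_0\int h\,\varrho\,d\zeta .
\]
\end{itemize}
\end{theorem}

By (iii) and Theorem~\ref{TH1}, for $\tau>1$ the structure factor has a
secondary peak with exactly the shape and position of the boson peak. Only
its weight $F/\eps_0^2$ depends on the momentum, and this tends to $1$ as
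$k_0\to\infty$. The limit (\ref{SIGMA}) solves (\ref{CACTUS}) to leading
order when the integral there is restricted to the shell. In this sense the
cactus approximation becomes exact.

{\em Proof.} Take $\Lambda$ large enough that $k\in\Gamma$. Put $e=Je_k$
and $r=(H-\eps(k))e=Jr_{e_k}$. Conditionally on $x_i$, the component $r_i$
has mean $-\eps(k)e_k(x_i)/N$ and variance at most
$\rho^{-1}\int f^2|1-e_k|^2\le Ck^2/\rho$. Therefore
\[
\E\la e,r\ra=-\eps(k)/N,\qquad
\int(E-\eps(k))^2\,\nu_k(dE)=\E\|r\|^2\le Ck^2/\rho .
\]
Chebyshev's inequality gives (i).

Let $z=\Delta\zeta$ and $D=(\cE+\Delta)^{1/2}$. By Lemma~\ref{REDUCTION},
typically $D^2\le2H_0+C\Delta$, so that $\|D(H_0-z)^{-1}D\|\le C$. The same
lemma and (\ref{BLOCKS}) give
$\|D^{-1}[U^*(H-z)U-(H_0-z)]D^{-1}\|\le C\gamma$. A Neumann series yields
\begin{equation}
(H-z)^{-1}=U\big[(H_0-z)^{-1}+D^{-1}KD^{-1}\big]U^*,\qquad
\|K\|\le C\gamma .
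\label{RESOLVENT}
\end{equation}

Suppose first that $u_k$ is bounded. Since $U^*e=e_k+O(\delta)$ and
$D^2\ge\Delta$, Eq.~(\ref{RESOLVENT}) and Lemma~\ref{SHELL}(ii) give
$\Delta G(k,z)=-(u_k^2+y^2)^{-1}+o(1)$. Hence
$\Sigma/\Delta\to\zeta-1+y^2=-\kappa/y$, as claimed.

Now let $k_0\ne p_*$. By (\ref{RESIDUAL}), the shell components of
$r_{e_k}$ form the vector $a$ of Lemma~\ref{SHELL}(iii). Write
$U^*r=a+a'$. By (\ref{YR}), $a'$ consists of the components of $r_{e_k}$ in
$\Gamma\setminus S$, the vector $Ye_k$, and the vector $\cR e_k\in\cW$.
With expectations restricted to the typical event,
\[
\E\|D^{-1}a'\|^2\le\frac CN\sum_{q\in\Gamma\setminus S}
\frac1{\eps(q)+\Delta}+\frac{C\delta^4}\Delta+C\delta^2=o(\Delta).
\]
Since $\E|\hat\xi(l)|^4\le2/N^2$, Minkowski's inequality gives
\[
\big(\E\|D^{-1}a\|^4\big)^{1/2}\le\frac CN\sum_{q\in S}
\frac1{\eps(q)+\Delta}\le C\Delta .
\]
Thus, by (\ref{RESOLVENT}), $\Delta^{-1}\la r,(H-z)^{-1}r\ra$ differs from
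$\Delta^{-2}\la a,(B-\zeta)^{-1}a\ra$ by a quantity which tends to zero in
mean. The latter is typically bounded by $C\|D^{-1}a\|^2/\Delta$, and is
therefore uniformly integrable. Off the typical event, both are bounded by
a power of $L$. Lemma~\ref{SHELL}(iii) now gives
\begin{equation}
\Delta^{-1}\E\la r,(H-z)^{-1}r\ra\longrightarrow
\frac{F(k_0)}{F(p_*)}\,\frac\kappa y .
\label{RR}
\end{equation}
The identity
\[
G(k,z)=\frac1{z-\eps(k)}
+\frac{\E\la e,r\ra-\E\la r,(H-z)^{-1}r\ra}{(z-\eps(k))^2}
\]
and the limit $\eps(k)\to\eps_0(k_0)>0$ complete the proof of (ii).

The mean spectral measure of $r$ is $(E-\eps(k))^2\nu_k(dE)$. By (\ref{RR})
and Stieltjes inversion, this measure, divided by $\Delta^2$ and expressed
in the variable $\zeta$, converges vaguely to
$\kappa F(k_0)\varrho\,d\zeta/(\pi F(p_*))$. Since
$\rho\Delta^{3/2}\kappa/(\pi F(p_*))\to n_0$, part (iii) follows. \done

\section{Vanishing sound velocity: the nearly-Gaussian case}
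\label{ACOUSTIC}

We now assume (A). Write $\eps(p)=c_f^2p^2+O(p^4)$, assume $c_f^2>0$, and
define
\begin{equation}
I=\frac13\int\!\frac{d^3q}{(2\pi)^3}\,
\frac{|\nabla\eps_0(q)|^2}{\eps_0(q)},\qquad \rhoc=\frac I{c_f^2}.
\end{equation}
The quantity $-I/\rho$ is the first correction to the squared sound
velocity in the formal expansion of~\cite{MMPV}. Near $\rhoc$ it is as
large as the leading term. The next theorem shows that no further term
contributes.

\begin{theorem}\label{TH4}
Assume (A) and $c_f^2>0$. In the limit (\ref{LIMIT}), for every real
$\zeta$,
\[
\rho^{3/2}\cN(\zeta/\rho^2)\longrightarrow\frac1{(2\pi)^3}
\operatorname{Vol}\{q\in\mathbb R^3:\ I(\tau-1)q^2+bq^4\le\zeta\}
\]
in mean, and the same holds for $n$. The limiting weight of unstable modes
is positive if and only if $\tau<1$. In that case the order parameter is
$[4\pi^2\sqrt{bI(1-\tau)}\,]^{-1}$. For $\tau\ge1$ the limiting
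$g(\omega)/\omega^2$ is strictly decreasing.
\end{theorem}

The springs of~\cite{GMPV} are proportional to
$(1-\alpha r^2)e^{-r^2/2}$. After normalization,
\[
\hat f(p)=e^{-p^2/2}\Big(1+\frac{\alpha p^2}{1-3\alpha}\Big),\qquad
c_f^2=\frac{1-5\alpha}{2(1-3\alpha)} .
\]
At $\alpha=1/5$ condition (A) holds with $b=1/8$. For this family the
theorem gives $\beta=-1/2$ and, as $\alpha\uparrow1/5$,
\begin{equation}
\rhoc\sim\frac{4\sqrt2}{15\pi^2(1-5\alpha)}
\int_0^\infty\frac{x^{7/2}e^{-x}\,dx}{e^x-1-x}
\approx\frac{0.043}{1-5\alpha}.
\end{equation}

{\em Proof of Theorem~\ref{TH4}.} Put $W(p)=p^2/\rho+p^4$. On $\Gamma$ we
have $\eps\asymp W$, and (\ref{VERTEX}) gives
\begin{equation}
|V(p,q)|\le C|p||q|(\rho^{-1}+p^2+q^2).
\label{SOFTV}
\end{equation}
Let $E=\zeta/\rho^2$ and $p_1=\rho^{-1/5}$. Call a momentum {\em low} if
$0<|p|\le p_1$ and {\em high} if $p_1<|p|\le\Lambda$. We discard the
constant mode, which changes the count by at most one.

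{\em Elimination of the high modes.} Fix a small $\eta>0$. In
$U^*(H-E)U$, bound $EU^*U$ between $E\pm\eta|E|$. Relative to the form
$W\oplus1$, Lemma~\ref{SAMPLING} gives the following estimates. The
high--high block of $X+Y$ is $O(\delta/p_1^2)$. The low--high block of $Y$
is $O(\delta^2\sqrt\rho/p_1)$. The restriction of $\cR$ to high momenta is
$O(\delta/p_1)$. On high momenta and on $\cW$, the term $E$ is
$O(\rho^{-2}p_1^{-4})$. All four tend to zero.

For $\phi$ low, $\psi$ high and $\chi\in\cW$, the form $U^*(H-E)U$ is thus
typically at least
\[
\la\phi,(\eps+X+Y-E-\eta|E|-\eta W)\phi\ra+2\re\la\psi,X\phi\ra
+\frac{\la\psi,\eps\psi\ra}{1+\eta}
+2\re\la\chi,\cR\phi\ra+\frac{\|\chi\|^2}4 .
\]
On the subspace $\chi=0$ it is at most the same expression with $\eta$
replaced by $-\eta$. Complete the squares in $\psi$ and $\chi$. Only the
Fourier components of $r_\phi$ outside $\Gamma$ contribute to $\cR\phi$,
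and we estimate their contribution by the bound on $\|Jh\|$ in
Lemma~\ref{SAMPLING}. It follows that the count lies between the numbers of
nonpositive eigenvalues of the two matrices
\begin{equation}
\begin{split}
&\eps+X+K^1-(1-\eta)K^2-E+\eta(|E|+W),\\
&\eps+X+K^1-(1+\eta)K^2-C_0K^3-E-\eta(|E|+W),
\end{split}
\label{LOW}
\end{equation}
which act on low momenta. Here
$K^i_{pq}=\sum_lk_i(p,q,l)\,\hat\xi(p-l)\hat\xi(l-q)$, with
\begin{align*}
k_1&=\tfrac12[\hat f(l-p)+\hat f(l-q)-\hat f(l)-\hat f(l-p-q)],\\
k_2&=\mathbf 1_{\{l\ {\rm high}\}}\,V(p,l)V(l,q)/\eps(l),\\
k_3&=\mathbf 1_{\{|l|>\Lambda\}}\,(1+l^2)^2
[\eps(l)-\eps(l-p)][\eps(l)-\eps(l-q)].
\end{align*}
The matrix $K^1$ is $Y$, computed from (\ref{RESIDUAL}) and (\ref{YR}) and
symmetrized under $l\to p+q-l$. Taylor's formula and (\ref{SOFTV}) give
$|k_i|\le C|p||q|(1+|l|)^{-4}$. For $i=3$ the constant does not depend on
$\Lambda$.

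{\em Means.} We have
$\E K^i_{pq}=\delta_{pq}N^{-1}\sum_{l\ne p}k_i(p,p,l)$. The sum of $k_1$
over the whole lattice vanishes, so $\E K^1_{pp}=O(p^2/N)$. For $l$ bounded
away from zero, $V(p,l)=p\cdot\nabla\eps_0(l)+o(|p|)$ uniformly. With the
bound on $k_2$, this gives $\E K^2_{pp}=(I_\Lambda+o(1))p^2/\rho$ uniformly
in low $p$, where $I_\Lambda$ is the integral $I$ restricted to
$|q|\le\Lambda$. Finally $0\le\E K^3_{pp}\le C_0p^2/(\Lambda\rho)$.

{\em Fluctuations.} If $l_1,\dots,l_4$ are nonzero and sum to zero, then
$\E\prod_j\hat\xi(l_j)=N^{-3}[1+(N-1)\Pi]$, where $\Pi$ is the number of
ways of splitting them into two pairs of opposite momenta. In
$\E|K^i_{pq}|^2$, written as a sum over $l$ and $l'$, the three pairings
require $p=q$, $l=l'$ and $l+l'=p+q$. The first is removed by subtracting
the squared mean. Hence
\[
\operatorname{Var}K^i_{pq}\le N^{-3}\Big(\sum_l|k_i|\Big)^2
+2N^{-2}\sum_l|k_i|^2\le\frac{Cp^2q^2}{\rho^2L^3}.
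\]
Since $\sum_{\rm low}p^2/W(p)\le CL^3p_1$, this estimate and (\ref{SOFTV})
give
\[
\E\|W^{-1/2}(K^i-\E K^i)W^{-1/2}\|_\HS^2\le\frac{CL^3p_1^2}{\rho^2},\qquad
\E\|W^{-1/2}XW^{-1/2}\|_\HS^2\le\frac{CL^3p_1^6}\rho
\]
on low momenta. Both bounds are $o(L^3\rho^{-3/2})$. A Hermitian matrix
$\Xi$ is the sum of a matrix of norm at most $\eta$ and a matrix of rank at
most $\eta^{-2}\|\Xi\|_\HS^2$. We may therefore replace the fluctuating
parts of (\ref{LOW}) by $\pm\eta W$, at a cost of $o(L^3\rho^{-3/2})$ in
the mean error of the count.

{\em Conclusion.} The count is now bounded by those of the diagonal
matrices
\[
(c_f^2-I/\rho)p^2+bp^4-E\pm\eta'(|E|+W),
\]
where $\eta'$ can be made arbitrarily small by taking $\Lambda$ large and
$\eta$ small. Put $p=q/\sqrt\rho$, count lattice points, use
$\rho c_f^2\to I\tau$, and let $\eta'\to0$. This proves the limit in mean,
and it passes to $n$ as before.

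For $\tau<1$, the derivative of the limit at $\zeta=0$ comes from the
sphere $q_0^2=I(1-\tau)/b$, and equals $1/(4\pi^2bq_0)$. For $\tau\ge1$ put
$a=I(\tau-1)$ and $\omega^2=aq^2+bq^4$. The limiting $g(\omega)/\omega^2$
is then proportional to $(a+bq^2)^{-1/2}(a+2bq^2)^{-1}$, which decreases
with $|q|$. \done

\section{Conclusions}\label{CONCLUSIONS}

We have determined the instability transition of dense scalar Euclidean
random matrices near two kinds of marginally stable continuum. Near a soft
roton, the picture proposed in~\cite{GMPV} holds in three dimensions. The
order parameter has exponent $1/2$, a boson peak precedes the instability
within the linear part of the dispersion relation, and the same peak
appears in the dynamic structure factor. Near a vanishing sound velocity
the exponent is $-1/2$, and there is no peak on the critical scale. An
approaching instability is therefore not by itself enough to produce a
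boson peak on that scale. The peak appears in the case where the soft modes
have nonzero momentum.

These results concern independent positions, scalar displacements and the
joint limit (\ref{LIMIT}). The exponents are obtained by letting
$\tau\to1$ after that limit. They do not describe the simulations
of~\cite{GMPV} at $\alpha=0.1$ and low density, for which
Lemma~\ref{VOLUME} shows only that the instability has no sharp threshold.
We have not determined the width of the Brillouin peak, and the small
powers of $\rho$ in the exponential bounds have not been optimized.

\end{document}
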